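\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{Online Multi-task Learning with Connected\\ Hard Constraints and Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lugosi, Papaspiliopoulos and Stoltz introduced a game in which a decision maker acts in a continuum of tasks at once, under a hard constraint, and noted that it can be played with bandit feedback. We study how well it can be played. We prove that no constraint under which one simultaneous action can be deformed continuously into another admits a regret $o(n^{2/3})$ over $n$ rounds. The obstruction is topological: some disconnected constraints with far larger covering numbers are easier. For the constraint of at most $m$ shifts between $N$ actions, we show that the minimax regret is of order $\min\{n,(m^2Nn^2)^{1/3}\}$, up to a factor $(\ln N)^{1/3}$ and with no logarithmic gap in $n$ or $m$. Finally, for every nontrivial Markovian constraint, the regret per task, in the worst case over the number of tasks, has exact order $\sqrt n$, $n^{2/3}$ or $n$.
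\end{abstract}

\section{Introduction}

In the multi-task model of \cite{LPS09}, a decision maker takes one of $N$ actions in each of many tasks. The tasks are tied together by a hard constraint on the actions taken in the same round. In the last section of that paper the tasks are indexed by $[0,1]$, and the decision maker plays a step function with at most $m$ shifts. With full information, the regret obtained there is of order $\sqrt{nm\ln(Nn)}$. The paper closes by pointing out that discretization also applies when only the total loss is observed. It states no rate for this case. Its bandit bound, combined with its discretization, gives $n^{4/5}$.

As an illustration, think of a retailer who assigns offers to customers according to their age and learns only the total receipts of each campaign. The retailer would like to adjust the age limits of the offers continuously. A better forecaster might reduce the exponent $4/5$. So might a better constraint, since the constraint determines both the strategies to compete with and the experiments that can be made. We ask how far either change can go, and we obtain three results.

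\medskip
The first concerns all constraints at once. Measure the distance between two simultaneous actions by the proportion of tasks on which they differ. If the constraint contains a connected set with more than one element, then its minimax regret $\cR_n$ satisfies
\[
\limsup_{n\to\infty}\ \cR_n/n^{2/3}>0~.
\]
Nothing is assumed about the regularity of this set or about the rest of the constraint. Theorem~\ref{th:conn} gives a non-asymptotic form, which a single moving threshold attains up to a universal constant. The regret exponents of connected constraints fill exactly the interval $[2/3,1]$.

The second result is that $m$ shifts attain this smallest possible rate. With $M\le\infty$ tasks and losses averaged over the tasks, the minimax regret is at least of order
\[
\min\Bigl\{n,\ (m^2Nn^2)^{1/3},\ \sqrt{mMNn}\Bigr\}~,
\]
and at most of the same order with $N\ln N$ in place of $N$ (Theorem~\ref{th:shifts}).

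The third result classifies the Markovian constraints, which form the tractable class of \cite{LPS09}. For a fixed state space only the rates $\sqrt n$, $n^{2/3}$ and $n$ occur, and the growth of the number of legal vectors decides between them (Theorem~\ref{th:markov}).

\medskip
For a single threshold the loss is a Lipschitz function of its position, and the exponent $2/3$ is essentially that of Kleinberg \cite{Kle04}. The theory of Lipschitz bandits on metric spaces \cite{KSU08,KS10} does not give lower bounds for general constraints, because our opponent can use only losses that are additive over tasks. Example~\ref{ex:groups} shows how much this matters. For finitely many unconstrained tasks, tight lower bounds are due to \cite{CHK17,Ito19}, from which we take the idea of a noise shared by all tasks. Our lower bound for $m$ shifts combines it with Kleinberg's hidden bumps.

The best upper bound we know of for $m$ shifts follows from \cite{BCK12}; see \cite{MFJRF25} for efficient forecasters on graphs. It has a factor $\ln(MN/m)$ where we have $\ln N$, and it gives $n^{2/3}(\ln n)^{1/3}$ in the continuum.

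Several of our tools are borrowed. Proposition~\ref{pr:spec} is a design argument in the manner of \cite{KW60}, and the log-determinant used with it is the information gain of \cite{SKKS10}. Triangular matrices produced by a greedy selection are familiar in approximation theory \cite{DPW13}. Our upper bound combines the analysis of Thompson sampling in \cite{RV16} with minimax duality, as in \cite{BDKP15,LS19}. A chained form of that analysis, for stochastic problems, appears in \cite{GROS24}.

\section{Setup and notation}

The action set is $\cX=\{x_1,\ldots,x_N\}$, with $N\ge2$. A simultaneous action is a measurable map $I:[0,1]\to\cX$. The distance between $I$ and $I'$ is the Lebesgue measure of $\{I\ne I'\}$, and maps at distance zero are identified. A hard constraint is a nonempty set $\cA$ of simultaneous actions, with closure $\overline{\cA}$. We write $\Gamma(I)\subset[0,1]\times\cX$ for the graph of $I$, and $\nu$ for the product of the Lebesgue and counting measures, so that $\nu(\Gamma(I))=1$. For a bounded measurable $f$ on $[0,1]\times\cX$, let
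\[
f[I]=\int_0^1 f\bigl(g,I(g)\bigr)\,dg~.
\]

The opponent fixes measurable functions $\psi_1,\ldots,\psi_n:[0,1]\times\cX\to[0,1]$ in advance. At round $t$ the decision maker draws $I_t\in\cA$ and observes only $\psi_t[I_t]$. The minimax regret is
\[
\cR_n(\cA)=\inf_{\text{forecasters}}\ \sup_{\psi_1,\ldots,\psi_n}
\left(\E\sum_{t=1}^n\psi_t[I_t]-\inf_{I\in\cA}\sum_{t=1}^n\psi_t[I]\right).
\]
The game with $M$ tasks is the case in which every $I\in\cA$ is constant on each of $M$ equal intervals. Our losses are then those of \cite{LPS09} divided by $M$.

The letters $c$ and $C$ denote positive universal constants that may change from line to line. If $\cB\subset\cA$ is an $\eps$-net of $\cA$, then clearly
\begin{equation}\label{eq:net}
\cR_n(\cA)\le\cR_n(\cB)+n\eps~.
\end{equation}
We use two known bounds. If $\cB$ is finite and the indicators of its graphs span a space of dimension $d$, then
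\begin{equation}\label{eq:known}
\cR_n(\cB)\le C\sqrt{n(|\cB|-1)}\qquad\text{and}\qquad
\cR_n(\cB)\le C\sqrt{nd\ln|\cB|}~,
\end{equation}
by \cite{AB10} and \cite{BCK12} respectively.

\subsection*{Structure of the paper}
After four examples, we prove lower bounds that apply to any constraint. We then specialize them to connected constraints. Next we treat a constrained number of shifts, which requires a new forecaster. The last section applies both sets of tools to Markovian constraints.

\section{Motivating examples}

The first example is the one of \cite{LPS09}. The other three will show that our result on connected constraints is sharp.

\begin{example}[Constancy constraint]\label{ex:shifts}
For $1\le m<M\le\infty$, let $\cA_{m,M}$ be the set of simultaneous actions on $M$ tasks with at most $m$ shifts. The value $M=\infty$ stands for the continuum, where shifts may occur anywhere.
\end{example}

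\begin{example}[One moving threshold]\label{ex:one}
Let $1\le k<N$ and $0<V\le k$. The decision maker chooses $g\le V/k$, plays one of $x_2,\ldots,x_{k+1}$ on $[0,g)$, and plays $x_1$ elsewhere. This constraint consists of $k$ arcs of total length $V$ with a common endpoint. It has an $\eps$-net of size at most $1+V/\eps$. Taking $\eps=(V/n)^{1/3}$ in \eqref{eq:net} and \eqref{eq:known} gives $\cR_n\le CV^{1/3}n^{2/3}$ for all $n$.
\end{example}

\begin{example}[Many ways to start moving]\label{ex:many}
Let $N=2$ and $\beta>1$. On each interval $T_j=[2^{-j},2^{1-j})$, $j\ge1$, fix $\lceil2^{\beta j}\rceil$ orthogonal functions $r_{j,i}$ with values $\pm1$ and mean zero. The decision maker chooses $j$, $i$ and $g$, plays $x_2$ on $\{r_{j,i}=1\}\cap[0,g)$, and plays $x_1$ elsewhere. Each pair $(j,i)$ gives an arc of length $2^{-j-1}$ starting at the constant $x_1$, so the constraint is connected. It has an $\eps$-net of size at most
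\[
1+\sum_{j:\,2^{-j-1}\ge\eps}\lceil2^{\beta j}\rceil\,2^{-j-1}/\eps=O(\eps^{-\beta})~.
\]
Hence $\cR_n=O\bigl(n^{(\beta+1)/(\beta+2)}\bigr)$.
\end{example}

\begin{example}[Fixed groups of tasks]\label{ex:groups}
Let $N=2$ and $p>1$. Cut $[0,1]$ into intervals of lengths proportional to $j^{-p}$, $j\ge1$, and allow every map that is constant on each of them. The $2^D$ such maps that equal $x_1$ outside the first $D$ intervals form an $O(D^{1-p})$-net. The second bound in \eqref{eq:known} gives
\[
\cR_n=O\bigl(D\sqrt n+nD^{1-p}\bigr)=O\bigl(n^{1/2+1/(2p)}\bigr)
\qquad\text{for }D=\lceil n^{1/(2p)}\rceil~.
\]
These maps are at mutual distances of order at least $D^{-p}$, so the covering numbers grow faster than any power of $1/\eps$. Nevertheless the regret is $o(n^{2/3})$ when $p>3$.
\end{example}

\section{Lower bounds for arbitrary constraints}

Enlarging a constraint gives the decision maker new experiments as well as new competitors. A lower bound for a subset of $\cA$ therefore need not carry over to $\cA$. The two propositions of this section involve only a few elements of the constraint, and they hold whatever else it contains.

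\subsection{A family of opponents}

To a function $f$ with $|f|\le1$ we associate the random losses
\[
\psi_t(g,x)=U_t-\tfrac12\,U_t(1-U_t)\,f(g,x)\in[0,1]~,
\]
where the $U_t$ are independent and uniform on $[0,1]$. Fix a forecaster, and let $\PP_f$ be the law of its actions and observations. Since $\E\,\psi_t[I]=1/2-f[I]/12$, its worst-case regret is at least
\begin{equation}\label{eq:reg}
\frac1{12}\,\E_f\sum_{t=1}^n\Bigl(\sup_{I\in\cA}f[I]-f[I_t]\Bigr).
\end{equation}

When $f[I_t]=z$, the observation is the image of $U_t$ under $u\mapsto u-zu(1-u)/2$. This is a bijection of $[0,1]$ with derivative in $[1/2,3/2]$. The observation thus has density
\[
\rho_z(y)=\bigl((1-z/2)^2+2zy\bigr)^{-1/2}\in[2/3,\,2]
\]
on $[0,1]$. We have $|\partial_z\rho_z|=\frac12\rho_z^3\,|2y-1+z/2|\le6$, so that
\[
\KL(\rho_z,\rho_{z'})\le\int_0^1\frac{(\rho_z-\rho_{z'})^2}{\rho_{z'}}\le54\,(z-z')^2~.
\]
By the chain rule,
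\begin{equation}\label{eq:kl}
\KL(\PP_f,\PP_{f'})\le54\,\E_f\sum_{t=1}^n\bigl(f[I_t]-f'[I_t]\bigr)^2~.
\end{equation}

Write $\osc f=\sup_{I\in\cA}f[I]-\inf_{I\in\cA}f[I]$. This quantity does not change if $\cA$ is replaced by $\overline{\cA}$.

\begin{lemma}\label{le:two}
Suppose that for every probability distribution $q$ on $\cA$ there is an $f$ with
\[
|f|\le1~,\qquad n\int f[I]^2\,dq(I)\le1~,\qquad \osc f\ge\eps~.
\]
Then $\cR_n(\cA)\ge c\,n\eps$.
\end{lemma}

\begin{proof}
Fix a forecaster. Let $q$ be the average of the laws of $I_1,\ldots,I_n$ under $\PP_0$, and take the corresponding $f$. After replacing $f$ by $-f$ if necessary, the event
\[
\frac1n\sum_{t=1}^n f[I_t]\le\sup_{I\in\cA}f[I]-\frac\eps2
\]
has $\PP_0$-probability at least $1/2$. By \eqref{eq:kl}, $\KL(\PP_0,\PP_{f/21})\le54/441<1/8$. By Pinsker's inequality the event has probability at least $1/4$ under $\PP_{f/21}$. Now apply \eqref{eq:reg} to $f/21$.
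\end{proof}

\subsection{Reduction to an eigenvalue problem}

Fix $I_0\in\overline{\cA}$ and disjoint measurable subsets $E_1,\ldots,E_D$ of the complement of $\Gamma(I_0)$. Let
\[
\varphi(I)=\bigl(\nu(\Gamma(I)\cap E_i)\bigr)_{i\le D}\in\mathbb{R}^D~.
\]
By a \emph{difference} we mean a vector $\varphi(I)-\varphi(I')$ with $I,I'\in\overline{\cA}$. Since $\varphi(I_0)=0$, every $\varphi(I)$ with $I\in\overline{\cA}$ is a difference.

\begin{proposition}\label{pr:spec}
Let $S$ be the average of $uu^\top$ over a finite family of differences $u$, and let $\lambda_1,\ldots,\lambda_D$ be its eigenvalues. For all $n\ge1$,
\[
\cR_n(\cA)^2\ge c\,n\sum_{i=1}^D\frac{n\lambda_i}{1+n\lambda_i}~.
\]
\end{proposition}

\begin{proof}
Given $q$, let $\Sigma=\int\varphi\varphi^\top dq$ and $\Lambda=\Id+n\Sigma$. For a nonzero difference $u$, put
\[
a=\frac{\Lambda^{-1}u}{\sqrt{u^\top\Lambda^{-1}u}}\qquad\text{and}\qquad f=\sum_i a_i\ind_{E_i}~.
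\]
Then $f[I]=a^\top\varphi(I)$ and $\|a\|^2+n\,a^\top\Sigma a=1$. So $f$ meets the first two conditions of Lemma~\ref{le:two}, and $(\osc f)^2\ge(a^\top u)^2=u^\top\Lambda^{-1}u$.

Let $w$ be the supremum of $u^\top\Lambda^{-1}u$ over all differences. Both $S$ and $\Sigma$ are averages of matrices $uu^\top$ over differences. Hence
\begin{align*}
2nw&\ge\tr\bigl[n(S+\Sigma)\Lambda^{-1}\bigr]
\ge\tr\bigl[n(S+\Sigma)(\Lambda+nS)^{-1}\bigr]\\
&=D-\tr\,(\Lambda+nS)^{-1}\ge D-\tr\,(\Id+nS)^{-1}
=\sum_i\frac{n\lambda_i}{1+n\lambda_i}~.
\end{align*}
The last expression does not depend on $q$, and Lemma~\ref{le:two} concludes the proof.
\end{proof}

\subsection{The two extreme rates}

\begin{proposition}\label{pr:pack}
If $\cA$ contains at least $e^{Cn}$ elements at mutual distances at least $\eps$, then $\cR_n(\cA)\ge c\,n\eps$.
\end{proposition}

\begin{proof}
Given $q$, the operator $\int\ind_{\Gamma(I)}\otimes\ind_{\Gamma(I)}\,dq(I)$ on $L^2(\nu)$ has trace one. Let $W$ be a centered Gaussian vector with this covariance, and let $Z_I=\langle W,\ind_{\Gamma(I)}\rangle$. Over any $K$ elements we have $\E\max Z_I\le\E\|W\|\le1$.

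Sudakov's inequality states that $K$ centered jointly Gaussian variables at mutual $L^2$-distances at least $\delta$ have expected maximum at least $c\delta\sqrt{\ln K}$. For $C$ large enough, two of the given elements therefore satisfy $\E(Z_I-Z_{I'})^2\le1/n$. For $f=\ind_{\Gamma(I)}-\ind_{\Gamma(I')}$ this is the second condition of Lemma~\ref{le:two}. Moreover $|f|\le1$ and $f[I]-f[I']\ge2\eps$.
\end{proof}

\begin{corollary}
We have $\cR_n(\cA)=o(n)$ if and only if $\cA$ is totally bounded, and $\cR_n(\cA)=O(\sqrt n)$ if and only if $\cA$ is finite.
\end{corollary}

\begin{proof}
Both conditions are sufficient by \eqref{eq:net} and \eqref{eq:known}. The first is necessary by Proposition~\ref{pr:pack}.

Suppose that $\cA$ is infinite and fix $I_0\in\cA$. The sets $\Gamma(I)\setminus\Gamma(I_0)$ are distinct, and the span of finitely many indicators contains only finitely many indicators. So for every $k$ we can find $k$ of these sets with linearly independent indicators. Take for $E_i$ the atoms they generate, and for differences the $k$ corresponding vectors $\varphi(I)$. Then $S$ has rank $k$, and Proposition~\ref{pr:spec} gives $\liminf\cR_n^2/n\ge ck$.
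\end{proof}

\section{Connected constraints}

A path between two simultaneous actions may be very irregular. It may have infinite length and change the same tasks over and over, so it need not offer disjoint locations in which to hide a bump. We use only the intermediate value theorem. It yields a triangular matrix whose determinant we know, although we do not know its individual eigenvalues.

\begin{theorem}\label{th:conn}
Let $\cA$ be any constraint. Suppose that $I_0,\ldots,I_k$ lie in one connected component of $\overline{\cA}$, and that
\[
V=\int_0^1\Bigl(\bigl|\{I_0(g),\ldots,I_k(g)\}\bigr|-1\Bigr)\,dg>0~.
\]
Then for all $n\ge4k^3/V^2$,
\begin{equation}\label{eq:main}
\sum_{t=1}^n\left(\frac{\cR_t(\cA)}t\right)^2\ge c\,(V^2n)^{1/3}
\qquad\text{and}\qquad
\cR_n(\cA)\ge\frac{c\,V^{1/3}n^{2/3}}{\sqrt{1+\ln n}}~.
\end{equation}
In particular, $\limsup_n\cR_n(\cA)/n^{2/3}\ge c\,V^{1/3}$.
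\end{theorem}

For $k=1$, the number $V$ is simply the distance between $I_0$ and $I_1$.

\begin{proof}
Let $D=\lfloor(nV^2/4)^{1/3}\rfloor\ge k$ and $s=V/(2D)$. We construct elements $I'_1,\ldots,I'_D$ of the component and disjoint sets $E_1,\ldots,E_D$ of measure $s$.

Suppose that $E_1,\ldots,E_{j-1}$ have been chosen, with $j\le D$, and put
\[
F=\Gamma(I_0)\cup E_1\cup\cdots\cup E_{j-1}~,\qquad h(I)=\nu\bigl(\Gamma(I)\setminus F\bigr)~.
\]
The function $h$ is $1$-Lipschitz and vanishes at $I_0$. The graphs of $I_1,\ldots,I_k$ together cover a measure $V$ outside $\Gamma(I_0)$, hence a measure at least $V-(j-1)s\ge V/2$ outside $F$. So $h(I_i)\ge V/(2k)\ge s$ for some $i$. By connectedness there is an $I'_j$ in the component with $h(I'_j)=s$. We set $E_j=\Gamma(I'_j)\setminus F$.

The graph of $I'_j$ contains $E_j$ and avoids $E_i$ for all $i>j$. The matrix with columns $\varphi(I'_1),\ldots,\varphi(I'_D)$ is therefore triangular, with all diagonal entries equal to $s$. Let $S=\frac1D\sum_j\varphi(I'_j)\varphi(I'_j)^\top$. Its eigenvalues satisfy
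\[
\prod_{i=1}^D(n\lambda_i)=\left(\frac{ns^2}D\right)^D=\left(\frac{nV^2}{4D^3}\right)^D\ge1~.
\]
Since $1+y\ge2\sqrt y$, it follows that $\sum_i\ln(1+n\lambda_i)\ge D\ln2$.

The coordinates of $\varphi(I)$ are nonnegative with sum at most one, so $\lambda_i\le\tr S\le1$. Thus for every $t\ge1$,
\[
\ln\frac{1+t\lambda_i}{1+(t-1)\lambda_i}\le\frac{\lambda_i}{1+(t-1)\lambda_i}\le\frac{2\lambda_i}{1+t\lambda_i}~.
\]
Write $e_t=\sum_i t\lambda_i/(1+t\lambda_i)$. Summing over $i$ and over $t\le n$ gives
\[
\sum_{t=1}^n\frac{e_t}t\ge\frac{D\ln2}2\ge c\,(V^2n)^{1/3}~.
\]
Proposition~\ref{pr:spec}, applied with this same $S$ at each horizon $t$, gives $\cR_t^2\ge c\,t\,e_t$. This proves the first inequality. The second follows because $e_t$ is increasing, so that $\sum_{t\le n}e_t/t\le e_n(1+\ln n)$.

Finally, if $\cR_t\le a\,t^{2/3}$ for all large $t$, then the sum in \eqref{eq:main} is at most $3a^2n^{1/3}+O(1)$. This forces $a\ge cV^{1/3}$.
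\end{proof}

In Example~\ref{ex:one}, take for $I_0,\ldots,I_k$ the common endpoint and the tips of the arcs. The sum in \eqref{eq:main} is then at most $C(V^2n)^{1/3}$. So the first inequality is sharp up to a universal constant for all admissible $k$, $V$ and $n$. We do not know whether the logarithm in the second inequality is needed. Example~\ref{ex:groups} shows that even superpolynomial covering numbers cannot replace connectedness.

\begin{corollary}
As $\cA$ ranges over the connected constraints with more than one element, the exponent $\limsup_n\ln\cR_n(\cA)/\ln n$ takes exactly the values in $[2/3,1]$.
\end{corollary}

\begin{proof}
Theorem~\ref{th:conn} excludes smaller values, and Example~\ref{ex:one} attains $2/3$. The set of all simultaneous actions is connected and not totally bounded, so it attains $1$.

It remains to match the upper bound of Example~\ref{ex:many}. Let $j\ge1$ be the smallest integer with $2^{(\beta+2)j}\ge n$. Let $f_i$ equal $r_{j,i}$ on $T_j\times\{x_2\}$ and zero elsewhere. By Bessel's inequality, $\sum_i f_i[I]^2\le4^{-j}$ for every $I$. Hence for any $q$, some $i$ satisfies $\int f_i[I]^2dq\le2^{-(\beta+2)j}\le1/n$. Since $\osc f_i\ge2^{-j-1}$, Lemma~\ref{le:two} gives $\cR_n\ge c\,n^{(\beta+1)/(\beta+2)}$. These exponents fill $(2/3,1)$.
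\end{proof}

\section{A constrained number of shifts}

We return to Example~\ref{ex:shifts}. For $y>0$, let
\[
\Phi(y)=\min\Bigl\{n,\ (m^2yn^2)^{1/3},\ \sqrt{mMyn}\Bigr\}~.
\]

\begin{theorem}\label{th:shifts}
For all $n\ge1$, $N\ge2$ and $1\le m<M\le\infty$,
\[
c\,\Phi(N)\le\cR_n(\cA_{m,M})\le C\,\Phi(N\ln N)~.
\]
\end{theorem}

With two actions and a continuum of tasks, for instance, the minimax regret has exact order $\min\{n,(mn)^{2/3}\}$.

\subsection{The lower bound}

Let $b=\lceil m/2\rceil$, so that $2b\le M$, and fix an integer $1\le P\le M/(2b)$. Put $w=1/(2bP)$ if $M=\infty$, and $w=\lfloor M/(2bP)\rfloor/M$ otherwise. In both cases $w\ge1/(4bP)$. Starting from $0$, lay out $b$ blocks, each made of $P$ consecutive windows of length $2w$.

An \emph{option} $o$ consists of a window, an action $x$ and a sign. Each block has $K=2PN$ options. For the action $x$, the function $f_o$ equals the sign on the left half of the window and the opposite sign on the right half. It vanishes everywhere else. We use three facts.
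\begin{enumerate}
\item[(i)] For every $I$ we have $|f_o[I]|\le w$, and at most half of the options of a block have $f_o[I]>0$.
\item[(ii)] For $I\in\cA_{m,M}$, at most $4m$ options have $f_o[I]\ne0$. Indeed, this requires a shift from or to $x$ in the interior of the window.
\item[(iii)] Given at most one option per block, some $I\in\cA_{m,M}$ has $f_o[I]=w$ for all of them. It suffices to shift at the middle of each chosen window and at most once between consecutive ones. This takes at most $2b-1\le m$ shifts.
\end{enumerate}

Independently for each block $j$, let $O_j$ be empty with probability $1/2$, and a uniformly chosen option of the block otherwise. The opponent uses $f=\gamma\sum_jf_{O_j}$, where $f_\emptyset=0$ and $\gamma\le1$ is defined by
\[
\gamma w=\min\Bigl\{w,\ \tfrac1{84}\sqrt{K/n}\Bigr\}~.
\]
The empty blocks are there because the decision maker may concentrate all its shifts on one block. They let us bound the information gathered on all blocks under a single distribution.

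For an option $o$ of block $j$, let $Q_o$ be the law of the play given $O_j=o$, and $Q^j$ its law given $O_j=\emptyset$. By \eqref{eq:kl} and the joint convexity of $\KL$,
\[
\KL(Q^j,Q_o)\le54\gamma^2\,\E\Bigl[\sum_tf_o[I_t]^2\Bigm|O_j=\emptyset\Bigr]
\le108\gamma^2\,\E\sum_tf_o[I_t]^2~.
\]
By (i) and (ii), the average of these divergences over all $bK$ options is at most
\[
108\gamma^2w^2\,\frac{4mn}{bK}\le\frac{864\,\gamma^2w^2n}K\le\frac18~.
\]

Let $Z_o$ be the fraction of rounds in which $f_o[I_t]\le0$. By (i), the average over all options of $\E_{Q^j}Z_o$ is at least $1/2$. By the inequalities of Pinsker and Jensen, the average of $\E_{Q_o}Z_o$ is at least $1/4$. Now \eqref{eq:reg}, (i) and (iii) give
\[
\cR_n\ge\frac{\gamma wn}{12}\cdot\frac b2\cdot\frac14\ge c\min\Bigl\{\frac nP,\ m\sqrt{PNn}\Bigr\}~.
\]

The two terms are equal at $P^*=\bigl(n/(m^2N)\bigr)^{1/3}$. If $P^*<1$, the choice $P=1$ gives $cn$. Otherwise we take $P=\lfloor\min\{P^*,M/(2b)\}\rfloor$. The second term is then the smaller one, and it is at least $c\min\{(m^2Nn^2)^{1/3},\sqrt{mMNn}\}$. \qed

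\subsection{A forecaster based on successive refinements}\label{sec:ref}

The second bound in \eqref{eq:known} charges the full dimension for every bit in the description of the best simultaneous action. The forecaster below charges a smaller dimension for the bits that describe its coarse shape.

Let $\cB$ be a finite constraint, and cut $[0,1]$ into $M'$ intervals, called \emph{cells}. We identify each $I\in\cB$, and each of its restrictions, with the indicator of its graph. The restrictions to the cells span a Euclidean space, whose dimension we denote by $d$. On this space the loss at round $t$ is a linear form $\langle\theta_t,\cdot\rangle$.

We build a tree whose leaves are the cells. For $0\le l\le\lceil\log_2M'\rceil$, the nodes of level $l$ are the successive runs of $2^l$ cells, the last of which may be shorter. There are at most $2M'2^{-l}$ of them. Above the last level we add a root with a single child.

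Each node $J$ carries a map $\tau_J$ defined on $\cB$, called the \emph{type}. For an internal node, $\sigma_J$ denotes the list of the types of its children. We assume the following.
\begin{enumerate}
\item[(a)] The type of the root is constant, $\tau_J$ is a function of $\sigma_J$, and the type of a leaf determines the restriction of $I$ to it.
\item[(b)] Suppose that, going down from the root, we choose at each internal node any value of $\sigma_J$ compatible with the type already given to $J$. Then the leaves spell out an element of $\cB$.
\end{enumerate}

For each internal node $J$ and type $\tau$, fix a sub-probability distribution $\pi_J(\cdot\mid\tau)$ on the compatible values of $\sigma_J$. The \emph{cost} of $J$ for $I$ is $-\ln\pi_J(\sigma_J(I)\mid\tau_J(I))$. Finally, partition these pairs $(J,\tau)$ into groups. For a group $G$:
\begin{itemize}
\item $H_G$ is the maximum, over $I\in\cB$, of the total cost of the nodes $J$ with $(J,\tau_J(I))\in G$;
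\item $d_G$ is the smaller of $d$ and the number of pairs (node, type) that can occur as a child of a pair in $G$.
\end{itemize}

\begin{proposition}\label{pr:tree}
Under these assumptions, $\cR_n(\cB)\le\sum_G\sqrt{n\,d_GH_G/2}$.
\end{proposition}

\begin{proof}
The decision maker replaces each observed loss by a Bernoulli variable $Y_t$ with that mean. There are finitely many deterministic strategies based on these bits. By the minimax theorem, it suffices to bound the expected regret when $(\theta_1,\ldots,\theta_n)$ is drawn from a known, finitely supported prior.

Let $A\in\cB$ be the best element in hindsight, and write $\tau_J,\sigma_J$ for $\tau_J(A),\sigma_J(A)$. Let $\PP_t$ and $\E_t$ denote conditioning on the actions and bits of the rounds before $t$.

\emph{The forecaster.} At round $t$, go down the tree. At an internal node that has received the type $\tilde\tau_J$, draw $\tilde\sigma_J$ from $\PP_t(\sigma_J=\cdot\mid\tau_J=\tilde\tau_J)$, with fresh randomness. By (b), the result $I_t$ belongs to $\cB$. Under $\PP_t$ it is independent of the losses. By induction from the root, each pair $(\tilde\tau_J,\tilde\sigma_J)$ has the law of $(\tau_J,\sigma_J)$.

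\emph{Decomposition of the regret.} Let $\mu_J(\tau)$ be the mean of the restriction of $I_t$ to $J$, given the past and $\tilde\tau_J=\tau$. For an internal node put
\[
\xi_J=\sum_{J'\text{ child of }J}\mu_{J'}(\tau_{J'})-\mu_J(\tau_J)~,
\]
and define $\tilde\xi_J$ in the same way from the drawn types. The two vectors have the same law, and $\E_t[\xi_J\mid\tau_J]=0$. By (a) the sums over all internal nodes telescope:
\[
A-\E_tI_t=\sum_J\xi_J~,\qquad I_t-\E_tI_t=\sum_J\tilde\xi_J~.
\]
Let $\zeta_J=\E_t[\theta_t\mid\sigma_J]-\E_t[\theta_t\mid\tau_J]$, and let $\chi_{J,G}$ be the indicator of the event $(J,\tau_J)\in G$. Then
\begin{equation}\label{eq:dec}
\E_t\langle\theta_t,I_t-A\rangle=-\sum_J\E_t\langle\theta_t,\xi_J\rangle
=-\sum_G\sum_J\E_t\bigl[\chi_{J,G}\langle\zeta_J,\xi_J\rangle\bigr]~.
\end{equation}

\emph{The contribution of one group.} Let $S_G=\sum_J\E_t[\chi_{J,G}\,\xi_J\xi_J^\top]$. Taken in the order of drawing, the $\tilde\xi_J$ are martingale differences. Hence
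\[
S_G\preceq\sum_J\E_t\bigl[\tilde\xi_J\tilde\xi_J^\top\bigr]\preceq\E_t\bigl[I_tI_t^\top\bigr]~.
\]
Each $\mu_J(\tau)$ is an average of sums of vectors $\mu_{J'}(\tau')$ attached to its possible children. The range of $S_G$ therefore lies in the span of the vectors attached to the children of pairs in $G$, and $S_G$ has rank at most $d_G$.

The vectors $\chi_{J,G}\,\xi_J$ lie almost surely in this range. With $S_G^+$ the pseudo-inverse, $\sum_J\E_t[\chi_{J,G}\,\xi_J^\top S_G^+\xi_J]$ equals the rank of $S_G$. By the Cauchy--Schwarz inequality, the term of $G$ in \eqref{eq:dec} is at most
\[
\Bigl(d_G\sum_J\E_t\bigl[\chi_{J,G}\,\zeta_J^\top S_G\,\zeta_J\bigr]\Bigr)^{1/2}\le\sqrt{d_G\,\Delta_{t,G}}~,
\]
where $\Delta_{t,G}=\sum_J\E_t\bigl[\chi_{J,G}\langle\zeta_J,I_t\rangle^2\bigr]$.

\emph{Summation over time.} We have
\[
\langle\zeta_J,I_t\rangle=\PP_t(Y_t=1\mid\sigma_J,I_t)-\PP_t(Y_t=1\mid\tau_J,I_t)~.
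\]
Pinsker's inequality and Bayes' formula give
\[
2\Delta_{t,G}\le\sum_J\E_t\left[\chi_{J,G}\ln\frac{\PP_t(Y_t\mid\sigma_J,I_t)}{\PP_t(Y_t\mid\tau_J,I_t)}\right]
=\sum_J\E_t\left[\chi_{J,G}\ln\frac{\PP_{t+1}(\sigma_J\mid\tau_J)}{\PP_t(\sigma_J\mid\tau_J)}\right],
\]
where the probabilities are evaluated at the realized values. The sum over $t$ telescopes, and
\[
2\,\E\sum_{t=1}^n\Delta_{t,G}\le\sum_J\E\left[\chi_{J,G}\ln\frac1{\PP_1(\sigma_J\mid\tau_J)}\right]
\le\sum_J\E\left[\chi_{J,G}\ln\frac1{\pi_J(\sigma_J\mid\tau_J)}\right]\le H_G~.
\]
The middle step is the nonnegativity of relative entropy, given $\tau_J$. One more application of the Cauchy--Schwarz inequality yields $\E\sum_t\sqrt{d_G\Delta_{t,G}}\le\sqrt{nd_GH_G/2}$.
\end{proof}

\subsection{The upper bound}

Fix an integer $M'\le M$. Cut $[0,1]$ into $M'$ cells of length at most $2/M'$, each a union of tasks. Let $\cB$ consist of the elements of $\cA_{m,M}$ that are constant on each cell, so that $d\le M'N$. Replacing $I$ on each cell by its first action there does not increase the number of shifts, and alters at most $m$ cells. Thus $\cB$ is a $(2m/M')$-net.

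The type of a node other than the root consists of its first action, its last action and the number $r$ of shifts in its interior. The type of a concatenation is computed from the types of its parts, so (a) and (b) hold.

We now choose the distributions $\pi_J$. At the root we use the uniform distribution on at most $(m+1)N^2$ values. A node with $r=0$ has a single compatible value of $\sigma_J$ and costs nothing. Call a node with $r\ge1$ \emph{branching} if none of its children has all $r$ shifts in its interior. At most two values of $\sigma_J$ are not branching, and we give each of them mass $1/3$. A branching value is determined by the number of shifts in the left child and the two actions at the junction. We spread the remaining mass $1/3$ over these at most $(r+1)N^2$ values.

A node with $r\ge1$ thus costs at most $\ln(3(r+1))\le r\ln6$, plus $2\ln N$ if it is branching. The sets of shifts of the branching nodes are distinct, nonempty, and pairwise nested or disjoint. So there are fewer than $2m$ branching nodes. Consequently, any $L$ levels together cost at most
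\[
mL\ln6+4m\ln N~.
\]

Let $L=\lceil2\log_2N\rceil$ and form the following groups.
\begin{itemize}
\item The root together with levels $1,\ldots,L$. Here $d_G\le M'N$ and $H_G\le Cm\ln N$.
\item For each level $l>L$, the pairs with $r\le2^{l/2}$. Their children also have at most $2^{l/2}$ shifts. Hence $H_G\le Cm\ln N$ and
\[
d_G\le4M'2^{-l}\,(2^{l/2}+1)\,N^2\le8M'N\,2^{-(l-L)/2}~.
\]
\item For each level $l>L$, the pairs with $r>2^{l/2}$. A given $I$ has at most $m2^{-l/2}$ such nodes, each of cost at most $\ln(3\cdot2^lN^2)\le Cl$. Hence $d_G\le M'N$ and $H_G\le Cml\,2^{-l/2}$.
\end{itemize}
The resulting series in Proposition~\ref{pr:tree} converge, and
\[
\cR_n(\cB)\le C\sqrt{nmM'N\ln N}~.
\]

For finite $M$, the choice $M'=M$ gives the third term of $\Phi(N\ln N)$. The first term is trivial, and it is smaller than the second when $mn<N\ln N$. In the remaining case, let $M'=\bigl\lceil(mn/(N\ln N))^{1/3}\bigr\rceil$. If $M'\le M$, then \eqref{eq:net} gives the second term. If $M'>M$, the third term is already at most a constant times the second. This completes the proof of Theorem~\ref{th:shifts}. \qed

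\medskip
The forecaster comes from the minimax theorem, and we do not claim an efficient implementation. Nor do we know whether the factor $\ln N$ can be removed. Our lower bounds also hold against opponents who react to the play, but this upper bound is proved only for losses fixed in advance. The distinction may matter: for subsets of fixed size, \cite{BCC26} shows that reacting opponents force a logarithmic factor in high-probability bounds.

\section{Markovian constraints}

In \cite[Section 5.1]{LPS09}, a constraint is described by a hidden state that is updated from one task to the next. When the state space does not depend on $M$, this amounts to a deterministic finite automaton reading words over $\cX$. Fix such an automaton, let $\cA_M$ be the set of accepted words of length $M$, and put
\[
\cR_n^*=\sup\bigl\{\cR_n(\cA_M):\ \cA_M\ne\emptyset\bigr\}~.
\]
This is the best guarantee per task that holds whatever the number of tasks. We assume that $|\cA_M|\ge2$ for some $M$, since otherwise $\cR_n^*=0$. In this section, implied constants depend on the automaton.

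\begin{theorem}\label{th:markov}
The regret $\cR_n^*$ is
\begin{itemize}
\item $\Theta(\sqrt n)$ if $|\cA_M|$ is bounded;
\item $\Theta(n^{2/3})$ if $|\cA_M|$ is unbounded but at most polynomial in $M$;
\item $\Theta(n)$ otherwise.
\end{itemize}
\end{theorem}

\begin{proof}
The three cases below are the classical ones for the growth of regular languages, see \cite{SYZS92}. We may assume that the state records the last action read, and we discard the states that lie on no accepting path. Let $\cS$ be the set of remaining states, and consider its strongly connected components.

\emph{Exponential growth.} Suppose that two distinct words of equal length lead from some state to one and the same state of its component. Appending a return path gives two distinct loops $\mathbf u,\mathbf v$ of equal length. So there are words $\mathbf a,\mathbf c$ such that all of $\mathbf a\{\mathbf u,\mathbf v\}^k\mathbf c$ is accepted for every $k$, and $|\cA_M|$ is not polynomially bounded. By the Varshamov--Gilbert bound, at least $e^{k/8}$ of these words differ pairwise in at least $k/4$ tasks, out of $M=O(k)$. Proposition~\ref{pr:pack}, with $k$ large, gives $\cR_n^*=\Theta(n)$.

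From now on we may assume that a path within a component is determined by its length and its endpoints. A path changes component fewer than $|\cS|$ times. An accepted word is determined by these transitions, their positions and its final state. So $|\cA_M|$ is at most polynomial.

\emph{Bounded growth.} Suppose that no accepting path meets two components that contain a cycle. The positions of the transitions are then determined by their sequence and by $M$, so $|\cA_M|$ is bounded. The upper bound is \eqref{eq:known}. The lower bound is Proposition~\ref{pr:spec} with $D=1$, for a fixed $M$ with $|\cA_M|\ge2$.

\emph{Polynomial growth: lower bound.} In the remaining case there are loops $\mathbf u,\mathbf v$ in different components, which we may take of equal length, and words $\mathbf a,\mathbf b,\mathbf c$ such that
\[
\mathbf w_i=\mathbf a\,\mathbf u^i\,\mathbf b\,\mathbf v^{k-i}\,\mathbf c
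\]
is accepted for all $0\le i\le k$. These words are distinct, because their paths enter the second component at different times. So $|\cA_M|$ is unbounded.

The words $\mathbf w_i$ and $\mathbf w_{i+1}$ differ only in the window where one reads $\mathbf b\mathbf v$ and the other $\mathbf u\mathbf b$. Let $D=\lceil n^{1/3}\rceil$ and $k=D(|\mathbf b|+1)$, so that $M=O(D)$. The multiples $i<k$ of $|\mathbf b|+1$ give $D$ disjoint windows. In each window choose a task where the two words differ, and one of their two actions that $I_0=\mathbf w_0$ does not take there. These task--action pairs define $E_1,\ldots,E_D$. The $D$ differences are the coordinate vectors multiplied by $\pm1/M$, so $S=\Id/(DM^2)$. Since $n/(DM^2)$ is bounded below, Proposition~\ref{pr:spec} gives $\cR_n^*=\Omega(\sqrt{nD})=\Omega(n^{2/3})$.

\emph{Polynomial growth: upper bound.} Group the tasks into $M'=\min\{M,\lceil n^{1/3}\rceil\}$ cells of length at most $2/M'$, and use the tree of Section~\ref{sec:ref}. The type of a node other than the root is the pair of states at its two ends. Fix one word for each cell and each possible type, and let $\cB$ consist of the accepted words made of these pieces. Then (a) and (b) hold.

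For a given word, all but at most $|\cS|$ nodes of each level have both end states in the same component, and the content of such a node is determined by its type. Applied to the leaves, this shows that $\cB$ is a $(2|\cS|/M')$-net of $\cA_M$. When $M'=M$ we even have $\cB=\cA_M$, since states record actions. Applied to the other levels, it shows that uniform distributions $\pi_J$ give $H_G=O(1)$ when the root and each level form one group each. For level $l$ we have $d_G=O(M'2^{-l})$, and for the root $d_G=O(1)$. Proposition~\ref{pr:tree} gives $\cR_n(\cB)=O(\sqrt{nM'})$. With \eqref{eq:net}, we get $\cR_n(\cA_M)=O(n^{2/3})$ uniformly in $M$.
\end{proof}

Among the examples of \cite{LPS09}, the escalation and constancy constraints fall in the second case. Internal coherence falls in the third case as soon as two distinct actions may follow each other, and in the first case otherwise. The budget constraint has a state space that grows with $M$, so the theorem does not cover it.

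\end{document}
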